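# Dual Coupled Diffusion with Random Sparse Constraints: Size-Independent Conditioning When Surplus Exceeds Growth

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper asks how the speed of dual coupled diffusion scales with the number $K$ of agents when the coefficients of the sparse constraints are random. The sub-networks have bounded size and overlap, and the coefficients are independent and bounded, with bounded densities. Every set of equations involves at least $\alpha$ times as many variables, where $\alpha$ exceeds the exponential growth rate of the constraint graph. The constraint matrix is then shown to have, almost surely, a right inverse of bounded range. The algorithm can nevertheless slow down polynomially in $K$, and we find the exact exponent for uniform coefficients when the tightest sets of equations occur at $\Omega(K)$ disjoint places. A local preprocessing step removes the slowdown. With high probability it merges groups of $O(\log K)$ equations, and it yields an equivalent constraint whose condition number is bounded independently of $K$. Smooth strongly convex problems are then solved in a number of rounds polylogarithmic in $K$. The group size cannot in general be reduced by more than a $\log\log K$ factor, and the conditioning result can fail when $\alpha$ equals the growth rate.**

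## I. Introduction

Alghunaim, Yuan, and Sayed [1] introduced dual coupled diffusion for the problem

$$\underset{w_1,\dots,w_K}{\text{minimize}}\ \ \mathcal J(w)\triangleq\sum_{k=1}^K J_k(w_k)\quad\text{subject to}\quad\sum_{k\in\mathcal C_e}B_{e,k}w_k=b_e,\ \ e=1,\dots,E,\tag{1}$$

where each constraint involves a sub-network $\mathcal C_e$ of the $K$ agents. Since each dual variable is averaged inside its own sub-network, the connectivity of the full network drops out of the rate. The benefit was illustrated in [1] on twenty agents with randomly drawn coefficients.

One global quantity remains, namely the condition number of the stacked constraint matrix. It is natural to ask whether typical sparse constraints stay easy as the network grows and, if they do not, whether better sub-networks can be chosen. We answer both questions for constraints that leave enough free variables.

*Notation.* For a matrix $B$, let $\sigma(B)=\min_{\|y\|=1}\|B^{\mathsf T}y\|$ and $\operatorname{cond}(B)=\|B\|/\sigma(B)$. The submatrix with rows in $U$ is $B_U$. The vector $y_U$ agrees with $y$ on $U$ and is zero elsewhere. We write $\|x\|_P^2=x^{\mathsf T}Px$, and $P^\dagger$ is the pseudo-inverse.

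### A. Problem Formulation

A vector constraint is counted as several scalar equations on the same sub-network. The constraints in (1) thus read $Bw=b$, with one row for each $e$.

Let $\Gamma(e)$ be the set of columns in which row $e$ may be nonzero. These columns belong to agents in $\mathcal C_e$, and we say that row $e$ *meets* them. Put $\Gamma(U)=\bigcup_{e\in U}\Gamma(e)$. The *constraint graph* joins two rows when they meet a common column, and $\mathcal V(e,r)$ is its ball of radius $r$ around $e$.

**Assumption 1 (Costs).** *Each $J_k$ is $\nu$-strongly convex with $\delta$-Lipschitz gradient. Let $\kappa=\delta/\nu$.*

**Assumption 2 (Sparsity).** *The network is undirected and each $\mathcal C_e$ is connected. For an integer $\Delta\ge2$, we have $N_e\triangleq|\mathcal C_e|\le\Delta$ and $|\Gamma(e)|\le\Delta$, and each agent lies in $\mathcal C_e$ for at most $\Delta$ rows $e$.*

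**Assumption 3 (Random coefficients).** *The entries $B_{ej}$, $j\in\Gamma(e)$, are independent, lie in $[-1,1]$, and have densities bounded by $\varphi$.*

These assumptions give $\|B\|\le\Delta$ and $E\le\Delta K$. The entries need not be centered or identically distributed, so small random perturbations of arbitrary coefficients are covered.

**Assumption 4 (Surplus exceeds growth).** *There are $\alpha>\rho\ge1$ and $c_0$ such that, for all $U$, $e$, and $r$,*

$$|\Gamma(U)|\ge\alpha|U|,\qquad|\mathcal V(e,r)|\le c_0\rho^r.\tag{2}$$

The *minimal surplus* of the pattern is

$$s\triangleq\min_{U\neq\emptyset}\big(|\Gamma(U)|-|U|\big),\qquad 1\le s\le\Delta-1.\tag{3}$$

Constants, including those in $O(\cdot)$, depend only on $(\Delta,\varphi,\alpha,\rho,c_0)$ and on the parameter $\zeta$ where it appears.

**Example 1 (Neighborhood constraints).** Let each agent hold $Q$ variables and impose $S<Q$ equations on all variables in its neighborhood, which includes the agent itself. Suppose that balls in the network grow at most polynomially, as in a grid. Then (2) holds with $\alpha=Q/S$ and any $\rho\in(1,\alpha)$.

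On a ring with $Q=2$, $S=1$, and $K\ge5$, every single row attains $s=5$. For uniform coefficients and costs $\frac12\|w_k\|^2$, the results below show that the slowest mode of dual coupled diffusion has time constant $K^{1/3+o(1)}$. After merging, the time constant is $O(\log^3K)$. ■

### B. Related Work and Main Contributions

Linear convergence of dual coupled diffusion was proved in [2] when each agent's own block of coefficients has full row rank. This fails on the ring of Example 1. Related methods need only that $B$ have full row rank [3], [4]. Worst-case optimal methods for affine constraints appear in [5], [6], with extensions to mixed constraints in [7]. The guarantees of [5], [6] grow at least in proportion to $\sqrt\kappa\operatorname{cond}(B)$. Size-independent estimates for graph-structured programs are obtained in [8] under a uniform constraint qualification. These works take the conditioning of the constraints as given. Here it is derived from the sparsity pattern and then improved.

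For a dense random matrix with $s$ more columns than rows, the lower tail of the smallest singular value has exponent $s+1$ [9]. The structured and sparse versions in [10], [11] concern rows with a growing number of random entries. Zero-preserving smoothed analysis [12] gives bounds that are polynomial in the dimension. Tree-shaped test vectors are used in [13] to show that sparse matrices are poorly invertible, and Section IV uses a similar device.

Theorem 1 is a discrete counterpart of Gromov's theorem that generic underdetermined linear differential operators have differential right inverses [14, Sec. 2.3.8]; see [15] for translation-invariant filter banks. Lemma 1 adapts the principle that expansion makes matching problems local [16]. Isolating small components of rare failures goes back to Beck [17]. Lemma 2(a) is a variation on the analyses in [2]–[4], included because we need explicit constants.

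Under Assumptions 1–4, the contributions are:

- **(a)** a right inverse of $B$ of bounded range, with a tail bound on its size;
- **(b)** the law $\sigma(B)=K^{-1/(s+1)+o(1)}$, for uniform coefficients and $\Omega(K)$ disjoint sets attaining (3);
- **(c)** a local rewriting of the constraints with bounded condition number. With exact local minimizations, it gives relative accuracy $\epsilon$ in $O(\sqrt\kappa\log K\log(\kappa/\epsilon))$ rounds with high probability. On the instances in (b), the guarantees of [5], [6] are polynomial in $K$.

Section IV shows that neither the size of the merged groups nor the condition $\alpha>\rho$ can be substantially improved.

## II. Algorithm Development

### A. Dual Coupled Diffusion

Let $A_e$ be the Metropolis matrix of $\mathcal C_e$. It is symmetric and stochastic, and the weight of a link is the reciprocal of one plus the larger degree of its endpoints within $\mathcal C_e$. Put $\bar A_e=[\bar a_{e,lk}]=(I+A_e)/2$. Starting from zero at $i=-1$, the recursion of [1] is

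$$\begin{aligned}
w_{k,i}&=w_{k,i-1}-\mu_w\nabla J_k(w_{k,i-1})-\mu_w\sum_{e:\,k\in\mathcal C_e}B_{e,k}^{\mathsf T}y^e_{k,i-1},\\
\psi^e_{k,i}&=y^e_{k,i-1}+\mu_y\big(B_{e,k}w_{k,i}-b_e/N_e\big),\\
y^e_{k,i}&=\sum_{l\in\mathcal C_e}\bar a_{e,lk}\big(\psi^e_{l,i}+y^e_{l,i-1}-\psi^e_{l,i-1}\big).
\end{aligned}\tag{4}$$

Each iteration takes one communication round. Throughout, we use

$$\mu_w=\frac1{2\delta},\qquad\mu_y=\frac{\nu}{2\Delta^2}.\tag{5}$$

Errors are measured relative to the scale $M$ defined by $M^2=\|w^\star\|^2+\|\nabla\mathcal J(w^\star)\|^2/\delta^2$, where $w^\star$ solves (1).

### B. Merging Sub-networks

Fix a radius $R$ and define

$$\Lambda_e\triangleq\Gamma(\mathcal V(e,R)),\qquad D_e\triangleq\min_{y:\,y_e=1}\big\|(B^{\mathsf T}y)_{\Lambda_e}\big\|.\tag{6}$$

Thus $D_e$ is the distance from row $e$ to the span of all other rows when only nearby columns are kept. It can be computed from those columns alone.

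> **Algorithm (Merged Dual Coupled Diffusion)**
>
> **Setting:** a radius $R$ and a threshold $t_0>0$.
>
> 1. Call row $e$ *weak* if $D_e\le t_0$.
> 2. Make one group from each connected component of weak rows in the constraint graph, and one group from each remaining row.
> 3. For each group $G$, set
> $$\widehat B_G=(B_GB_G^{\mathsf T})^{-1/2}B_G,\qquad\widehat b_G=(B_GB_G^{\mathsf T})^{-1/2}\operatorname{col}\{b_e\}_{e\in G},$$
> and assign these equations to the sub-network $\bigcup_{e\in G}\mathcal C_e$.
> 4. Run (4) on $\widehat Bw=\widehat b$.

When $B$ has full row rank, Step 3 is well defined and preserves the feasible set. The merged sub-networks are connected because adjacent rows share an agent. Unlike the method of [1], Steps 1–3 require a one-time exchange of constraint data among nearby agents. Afterwards only dual variables are sent.

## III. Main Results

The first lemma finds, near any row, a set of columns that can supply every row meeting it.

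**Lemma 1 (Local assignment).** *Let Assumptions 2 and 4 hold, let $\zeta\in(0,1]$, and put $\theta=s+1-\zeta$. There are constants $\eta>0$ and $R$ with the following property. For each row $e$, set $d_e=\theta$ and $d_f=1+\eta$ for $f\ne e$. Then there are sets $U$ and $\Lambda$ with $e\in U\subseteq\mathcal V(e,R+1)$ and $\Lambda\subseteq\Lambda_e$ such that no row outside $U$ meets $\Lambda$. Moreover, there are weights $x_{fj}\ge0$, for $f\in U$ and $j\in\Gamma(f)\cap\Lambda$, such that*

$$\sum_fx_{fj}\le1,\qquad\sum_jx_{fj}=d_f.\tag{7}$$

*Proof:* Fix $\rho<\rho_1<\rho_2<\alpha$ and $u_0=\lceil\Delta/(\rho_2-\rho_1)\rceil$. Choose $\eta>0$ with $1+\eta\le\alpha/\rho_2$ and $\eta u_0<\zeta$. Choose an integer $R\ge u_0$ with $\rho_1^{R-u_0}>c_0\rho^R$. Define

$$g(u)=1+\frac{\max\{u+s,\alpha u\}-\theta}{1+\eta}.$$

For $1\le u\le u_0$ we have $g(u)-u\ge(\zeta-\eta(u-1))/(1+\eta)>0$. For $u\ge u_0$ we have $g(u)\ge\rho_2u-\Delta\ge\rho_1u$.

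Write $d(X)=\sum_{f\in X}d_f$, and let $Z$ maximize

$$\Phi(Z)=d(Z)-|\Gamma(Z)\cap\Lambda_e|$$

over all sets of rows. We claim that $e\notin Z$.

Suppose that $e\in Z$, and put $Z_r=Z\cap\mathcal V(e,r)$. For $1\le r\le R$, the columns $\Gamma(Z_{r-1})$ lie in $\Lambda_e$ and are met by no row of $Z\setminus Z_r$. Hence $\Phi(Z\setminus Z_r)\le\Phi(Z)$ implies

$$\theta+(1+\eta)(|Z_r|-1)=d(Z_r)\ge|\Gamma(Z_{r-1})|.$$

By (2) and (3), this gives $|Z_r|\ge g(|Z_{r-1}|)$. The integers $|Z_r|$ therefore increase strictly, reach $u_0$ within $u_0$ steps, and then grow by a factor of at least $\rho_1$ per step. So $|Z_R|\ge\rho_1^{R-u_0}>c_0\rho^R$, contradicting (2).

Now let $U$ be the complement of $Z$, and let $\Lambda=\Lambda_e\setminus\Gamma(Z)$. No row outside $U$ meets $\Lambda$. For $X\subseteq U$, the inequality $\Phi(Z\cup X)\le\Phi(Z)$ reads

$$|\Gamma(X)\cap\Lambda|\ge d(X).$$

In particular, every row of $U$ meets $\Lambda_e$, so $U\subseteq\mathcal V(e,R+1)$. The same inequalities give (7) by the max-flow min-cut theorem. ■

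The second lemma is deterministic and ties the rate of (4) to $\sigma(B)$.

**Lemma 2 (Rate).** *Let Assumption 1 hold. Suppose that $\|B\|\le\Delta$, that $\sigma=\sigma(B)>0$, and that the sub-networks are connected with at most $\bar N$ agents each.*

*(a) With $T=96\Delta^2\bar N(\kappa+\bar N^2)/\sigma^2$, recursion (4)–(5) satisfies*

$$\|w_i-w^\star\|^2\le2TM^2\exp(-i/T).\tag{8}$$

*(b) Let $J_k=\frac12\|w_k\|^2$, $\nu=\delta=1$, and $\sigma^2\le\Delta^2/(96\bar N^2)$. Then the spectral radius of the error recursion (9) below lies between $1-2\sigma^2/\Delta^2$ and $1-1/(2T)$.*

*Proof:* Stack the primal iterates into $w_i$, and the variables $y^e_{k,i}$ and $\psi^e_{k,i}$ into $y_i$ and $\psi_i$. Define $(\mathcal Bw)_{e,k}=B_{e,k}w_k$, so that $\|\mathcal B\|\le\Delta$. Let

$$\mathcal L=\operatorname{blkdiag}\{\bar A_e^{-1}-I\}\succeq0.$$

Its kernel consists of the vectors that are constant on each sub-network.

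The nonzero eigenvalues of $\mathcal L$ are at least $\gamma=1/(12\bar N^2)$, by the following standard argument. A unit vector $x$ of mean zero on $\mathcal C_e$ has two entries differing by at least $N_e^{-1/2}$. Along a shortest path between them, the degrees sum to at most $3N_e$, so the reciprocal link weights sum to at most $6N_e$. Cauchy–Schwarz gives $x^{\mathsf T}(I-A_e)x\ge1/(6N_e^2)$. Finally, $\bar A_e^{-1}-I\succeq(I-A_e)/2$.

Put $p_i=\psi_i-y_i$. Let $y^\star\in\ker\mathcal L$ consist of copies of the optimal multipliers, and let $p^\star_{e,k}=\mu_y(B_{e,k}w_k^\star-b_e/N_e)$. By feasibility, $p^\star$ is the orthogonal projection of $\mu_y\mathcal Bw^\star$ onto the range of $\mathcal L$. With tildes denoting iterates minus starred values, (4) becomes

$$\begin{aligned}
\tilde w_i+\mu_w\mathcal B^{\mathsf T}\tilde y_{i-1}&=\tilde w_{i-1}-\mu_w\big(\nabla\mathcal J(w_{i-1})-\nabla\mathcal J(w^\star)\big),\\
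\tilde y_i+\tilde p_i&=\tilde y_{i-1}+\mu_y\mathcal B\tilde w_i,\\
\tilde p_i-\tilde p_{i-1}&=\mathcal L\tilde y_i,\qquad\tilde p_i\in\operatorname{range}\mathcal L.
\end{aligned}\tag{9}$$

*(a)* The right side of the first line has norm at most $(1-\mu_w\nu)\|\tilde w_{i-1}\|$. The third line gives

$$2\tilde y_i^{\mathsf T}\tilde p_i=\|\tilde p_i\|^2_{\mathcal L^\dagger}-\|\tilde p_{i-1}\|^2_{\mathcal L^\dagger}+\|\tilde y_i\|^2_{\mathcal L}.$$

Take squared norms in the first two lines and add them with weights $1$ and $c=\mu_w/\mu_y$. The terms in $\tilde y_{i-1}^{\mathsf T}\mathcal B\tilde w_i$ cancel. Since $\mu_y\Delta^2\le\nu$, the quantity

$$V_i=(1-\mu_w\nu)\|\tilde w_i\|^2+c\|\tilde y_i\|^2_{I+\mathcal L}+c\|\tilde p_i\|^2_{I+\mathcal L^\dagger}$$

satisfies

$$V_{i+1}\le V_i-\mu_w\nu(1-\mu_w\nu)\|\tilde w_i\|^2-c\Big(\|\tilde y_i\|_{\mathcal L}^2+\mu_w\mu_y\|\mathcal B^{\mathsf T}\tilde y_i\|^2+\|\tilde p_i\|^2\Big).\tag{10}$$

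Let $\chi=\bar N\Delta^2/\sigma^2\ge1$. Split any $y$ orthogonally as $y'+y''$ with $y'\in\ker\mathcal L$. Then

$$\|y'\|^2\le\frac{\bar N}{\sigma^2}\|\mathcal B^{\mathsf T}y'\|^2\le\frac{2\chi}{\Delta^2}\|\mathcal B^{\mathsf T}y\|^2+2\chi\|y''\|^2,\qquad\|y''\|^2\le\frac{\|y\|_{\mathcal L}^2}{\gamma}.$$

Using $\mu_w\mu_y=1/(4\kappa\Delta^2)$, we obtain

$$\|y\|^2_{I+\mathcal L}\le8\chi\kappa\,\mu_w\mu_y\|\mathcal B^{\mathsf T}y\|^2+\frac{4\chi}\gamma\|y\|^2_{\mathcal L}.$$

Also $\|p\|^2_{I+\mathcal L^\dagger}\le2\|p\|^2/\gamma$ and $\mu_w\nu=1/(2\kappa)$. Hence (10) yields $V_{i+1}\le(1-1/T)V_i$. The zero initialization gives

$$V_{-1}\le(1+6\bar N^2)\|w^\star\|^2+\chi\kappa\|\nabla\mathcal J(w^\star)\|^2/\delta^2\le TM^2,$$

and (8) follows.

*(b)* The upper bound follows from the contraction of $V_i$, which holds from every state.

For the lower bound, substitute $(1-z)^i(w,y,p)$ into (9), with $0<z\le1/4$, and eliminate $y$ and $p$. A nonzero solution exists whenever $1$ is an eigenvalue of

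$$H(z)=\omega\,\mathcal B^{\mathsf T}\big(z^2I+(1-z)^2\mathcal L\big)^{-1}\mathcal B,\qquad\omega=\frac{z(1-z)}{2\Delta^2(1-2z)}.$$

Separating the kernel and the range of $\mathcal L$ gives

$$H(z)=\frac\omega{z^2}B^{\mathsf T}\operatorname{diag}\{N_e^{-1}\}B+H',\qquad0\preceq H'\preceq\frac{\omega\Delta^2}{(1-z)^2\gamma}I.$$

The $E$-th largest eigenvalue of $B^{\mathsf T}\operatorname{diag}\{N_e^{-1}\}B$ lies in $(0,\sigma^2]$. So the $E$-th largest eigenvalue of $H(z)$ tends to infinity as $z\downarrow0$. At $z=2\sigma^2/\Delta^2\le\gamma/4$, it is at most $3/8+1/3<1$. By continuity it equals $1$ in between. ■

We can now show that each equation can be corrected by nearby agents without disturbing any other equation.

**Theorem 1 (Local right inverse).** *Let Assumptions 2–4 hold, let $\zeta\in(0,1]$, and take $R$ from Lemma 1. There is a constant $C$ such that*

$$\mathbb P(D_e\le t)\le C\,t^{\,s+1-\zeta}\qquad\text{for all }e\text{ and }t>0.\tag{11}$$

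*Almost surely, $B$ has a right inverse whose $e$-th column is supported in $\Lambda_e$ and has norm $1/D_e$. Moreover, with $n_0=\lceil c_0\rho^{2R+1}\rceil$,*

$$\sum_eD_e^2y_e^2\le n_0\|B^{\mathsf T}y\|^2\qquad\text{for all }y\in\mathbb R^E.\tag{12}$$

*Proof:* Take $U$, $\Lambda$, and $x_{fj}$ from Lemma 1. Let $F$ be the submatrix of $B$ on $U\times\Lambda$, and let $n=|U|\le n_0$. Since no other row meets $\Lambda$,

$$D\triangleq\min_{y\in\mathbb R^U,\ y_e=1}\|F^{\mathsf T}y\|\le D_e.$$

Consider the $(n-1)$-dimensional integral

$$\mathcal I=\int_{y\in\mathbb R^U,\ y_e=1}\exp\big(-\|F^{\mathsf T}y\|^2/t^2\big)\,dy.$$

If $y^\circ$ attains $D$ and $h_e=0$, then $F^{\mathsf T}y^\circ$ is orthogonal to $F^{\mathsf T}h$. So $\|F^{\mathsf T}(y^\circ+h)\|^2\le D^2+\Delta^2\|h\|^2$, and

$$\mathcal I\ge\exp(-D^2/t^2)\,(\sqrt\pi\,t/\Delta)^{n-1}.\tag{13}$$

Next fix $y$. Put $\tau=\sqrt\pi\,\varphi t$ and $m_f=\min\{1,\tau/|y_f|\}$. Integrating over one entry of column $j\in\Lambda$, with its other entries held fixed, gives

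$$\mathbb E\exp\big(-(F^{\mathsf T}y)_j^2/t^2\big)\le\min_{f:\,j\in\Gamma(f)}m_f\le\prod_fm_f^{x_{fj}}.$$

The last step uses $m_f\le1$ and $\sum_fx_{fj}\le1$. The columns are independent, so (7) and Tonelli's theorem give

$$\mathbb E\,\mathcal I\le\tau^\theta\prod_{f\in U\setminus\{e\}}\int_{\mathbb R}m_f^{1+\eta}\,dy_f=\tau^\theta\big(2(1+1/\eta)\tau\big)^{n-1}.\tag{14}$$

By (13), (14), and Markov's inequality,

$$\mathbb P(D\le t)\le3\,(\sqrt\pi\,\varphi t)^\theta\big(2(1+1/\eta)\varphi\Delta\big)^{n-1}.$$

This proves (11). In particular, all $D_e$ are positive almost surely.

Let $y$ attain the minimum in (6), and put $v=(B^{\mathsf T}y)_{\Lambda_e}$. Then $\|v\|=D_e$, and $v$ is orthogonal to every row other than $e$. Its inner product with row $e$ is $D_e^2$. Hence $v/D_e^2$ is the required column.

Finally, $D_e|y_e|\le\|(B^{\mathsf T}y)_{\Lambda_e}\|$ for every $y$. A column met by a row $f$ can belong to $\Lambda_e$ only if $e\in\mathcal V(f,R+1)$. Summing the squares therefore proves (12). ■

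Bounded range does not imply bounded norm. A large network contains rare places where $D_e$ is small, and these determine the asymptotic rate.

**Theorem 2 (Original sub-networks).** *Let Assumptions 2–4 hold.*

*(a) For each $\zeta\in(0,1]$ there is a constant $C$ such that $\mathbb P(\sigma(B)\le t)\le CKt^{\,s+1-\zeta}$ for all $t>0$.*

*(b) Suppose that the entries are uniform on $[-1,1]$ and that $\ell$ disjoint sets of rows attain the minimum in (3). Then*

$$\mathbb P(\sigma(B)>t)\le\exp\big(-\ell\,(t/\Delta)^{s+1}\big),\qquad0<t\le1.$$

*(c) In the setting of (b), let $K\to\infty$ with $s$ fixed and $\ell/K$ bounded away from zero. Then, in probability, $\sigma(B)=K^{-1/(s+1)+o(1)}$. For $J_k=\frac12\|w_k\|^2$ and $\nu=\delta=1$, the error recursion of (4)–(5) has spectral radius*

$$1-K^{-2/(s+1)+o(1)}.$$

*Proof:* By (12), $\sigma(B)\ge\min_eD_e/\sqrt{n_0}$. Part (a) follows from (11) and a union bound.

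For (b), let $U$ have $u$ rows and meet $u+s$ columns. Expose $u-1$ of these columns of $B_U$, and choose a unit vector $y$, supported on $U$, that is orthogonal to them. Conditionally, the remaining $s+1$ entries of $B^{\mathsf T}y$ in $\Gamma(U)$ are independent.

Each of these entries is a sum of independent centered uniform variables. Its law is therefore symmetric and unimodal, and it is supported in $[-\sqrt\Delta,\sqrt\Delta]$. So it has magnitude at most $t/\sqrt\Delta$ with probability at least $t/\Delta$. Since $s+1\le\Delta$, we get $\sigma(B_U)\le t$ with probability at least $(t/\Delta)^{s+1}$. These events are independent for disjoint sets $U$, and $\sigma(B)\le\sigma(B_U)$.

Part (c) follows from (a) with arbitrarily small $\zeta$, from (b), and from Lemma 2(b) with $\bar N=\Delta$. ■

The main theorem shows that treating only the rare places is enough.

**Theorem 3 (Merged sub-networks).** *Let Assumptions 2–4 hold. There are constants $R$, $t_0$, and $\sigma_0>0$ for which the merged algorithm has the following properties.*

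*(a) Almost surely, $\|\widehat B\|\le\sqrt\Delta$ and $\sigma(\widehat B)\ge\sigma_0$.*

*(b) With probability at least $1-1/K$, every group has at most $\lceil\log_2(\Delta K^2)\rceil$ rows. On this event, Steps 1–3 take $O(\log K)$ rounds, and each later round sends $O(\log K)$ numbers per link.*

*(c) On the same event, for every $b$ and all costs satisfying Assumption 1, bound (8) holds with*

$$T=O(\kappa\log K+\log^3K).$$

*Proof:* Take $R$ from Lemma 1 with $\zeta=1$. By (11) and $s\ge1$, there is a constant $t_0$ such that each row is weak with probability at most $(2\Delta^4)^{-n_0}$. By Theorem 1, $B$ has full row rank almost surely.

*(a)* The rows of $\widehat B_G$ are orthonormal and supported in $\Gamma(G)$. Each column is met by at most $\Delta$ groups. Hence

$$\|\widehat Bw\|^2\le\sum_G\|w_{\Gamma(G)}\|^2\le\Delta\|w\|^2.$$

Given $\widehat y$, define $y$ by applying $(B_GB_G^{\mathsf T})^{-1/2}$ to each block of $\widehat y$. Then $\widehat B^{\mathsf T}\widehat y=B^{\mathsf T}y$ and $\|\widehat y_G\|=\|B^{\mathsf T}y_G\|$.

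Let $X$ be the set of weak rows and $Y$ its complement. Distinct components of $X$ meet disjoint sets of columns, and every row of $B$ has squared norm at most $\Delta$. Therefore

$$\|\widehat y\|^2\le\|B^{\mathsf T}y_X\|^2+\Delta\|y_Y\|^2.$$

Now $\|B^{\mathsf T}y_X\|\le\|B^{\mathsf T}y\|+\Delta\|y_Y\|$. Inequality (12) gives $\|y_Y\|\le\sqrt{n_0}\,\|B^{\mathsf T}y\|/t_0$, however large $y_X$ may be. Thus

$$\|\widehat y\|\le\big(1+2\Delta\sqrt{n_0}/t_0\big)\|\widehat B^{\mathsf T}\widehat y\|,$$

which proves (a).

*(b)* The constraint graph has degrees at most $\Delta^2$. A connected set of $m$ rows is the set visited by a walk of length $2(m-1)$, so there are at most $E\Delta^{4m}$ such sets.

Each of them contains at least $m/n_0$ rows at mutual distances greater than $2R+1$. The sets $\Lambda_e$ of these rows are disjoint, so their variables $D_e$ are independent. The probability that some connected set of $m$ rows is entirely weak is therefore at most

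$$E\Delta^{4m}(2\Delta^4)^{-m}\le\Delta K2^{-m}.$$

This is at most $1/K$ for $m=\lceil\log_2(\Delta K^2)\rceil$.

Step 1 uses data within a constant number of hops. Steps 2–3 are carried out by flooding inside the merged sub-networks, each of which has at most $\Delta m$ agents. Every agent belongs to at most $\Delta$ of them, which bounds the message length in Step 4.

*(c)* Apply Lemma 2(a) to $\widehat B$, with $\sigma\ge\sigma_0$ and $\bar N=\Delta m$. ■

**Corollary 1 (Acceleration).** *Let Assumptions 1–4 hold, and suppose that each agent can minimize $J_k$ plus a linear function exactly. On the event of Theorem 3(b), for every $\epsilon\in(0,1/2]$, the network can reach $\|w-w^\star\|\le\epsilon M$ in $O(\sqrt\kappa\,\log K\,\log(\kappa/\epsilon))$ rounds.*

*Proof:* By Theorem 3(a), the negative dual function of the merged problem is smooth and strongly convex, with condition number $\kappa'\le\kappa\Delta/\sigma_0^2$. Its gradient requires local minimizations and one sum over each merged sub-network, which takes $O(\log K)$ rounds. Nesterov's method [18, Sec. 2.2], started at zero, gives

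$$\|\widehat y_i-\widehat y^\star\|^2\le(1+\kappa')\big(1-1/\sqrt{\kappa'}\big)^i\|\widehat y^\star\|^2.$$

Here $\|\widehat y^\star\|\le\delta M/\sigma_0$, and the primal error is at most $\sqrt\Delta\,\|\widehat y_i-\widehat y^\star\|/\nu$. ■

## IV. Examples and Lower Bounds

An *$m$-block rewriting* of $B$ is a matrix $WB$, where $W$ is invertible and block diagonal for some partition of the rows into groups of size at most $m$. Both $W$ and the partition may depend arbitrarily on $B$. The case $m=1$ is row scaling.

**Theorem 4 (Sharpness).**

*(a) Let Assumptions 2 and 4 hold, with entries uniform on $[-1,1]$ and a connected constraint graph. For each $m\ge1$, with probability at least $1-\exp(-\sqrt E)$, every $m$-block rewriting satisfies*

$$\operatorname{cond}(WB)\ge\frac{E^{1/(2\Delta(m+1))}}{4\Delta^5\sqrt{m+1}}.$$

*Hence a bounded condition number requires $m=\Omega(\log E/\log\log E)$.*

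*(b) For each integer $q\ge2$, there are arbitrarily large instances that satisfy Assumptions 2–3 and (2) with $\alpha=\rho=q$, with all parameters depending only on $q$, for which every $m$-block rewriting satisfies $\operatorname{cond}(WB)\ge\sqrt K/(8qm^4)$.*

*(c) On a path, there are instances that satisfy Assumptions 1–3 and $|\Gamma(U)|\ge|U|$ for all $U$, for which every algorithm needs $K-1$ rounds to guarantee $\|w-w^\star\|\le M/2$. Here $b_e$ is initially known only within $\mathcal C_e$.*

*Proof:* For any $y\ne0$, put $\widehat y=W^{-\mathsf T}y$. Then $\sigma(WB)\|\widehat y\|\le\|B^{\mathsf T}y\|$, while $\|B^{\mathsf T}y_G\|\le\|WB\|\,\|\widehat y\|$ for every group $G$. Therefore

$$\operatorname{cond}(WB)\ge\frac{\|B^{\mathsf T}y_G\|}{\|B^{\mathsf T}y\|}.\tag{15}$$

*(a)* Put $t=\Delta^4E^{-1/(2\Delta(m+1))}$. We may assume $t\le1/4$, since otherwise the claimed bound is below one. Balls of radius $r$ contain at most $\Delta^{2r}$ rows, and $E>\Delta^{2m}$. We can thus choose at least $E\Delta^{-4m}$ rows at mutual distances greater than $2m$, and a shortest path of length $m$ starting at each. These paths are disjoint.

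On such a path $e_0,\dots,e_m$, choose a column $j_r$ met by both $e_{r-1}$ and $e_r$. Since the path is shortest, no other row of the path meets $j_r$. Consider the event that:

- each $B_{e_{r-1}j_r}$ is within $t$ of $1/2$;
- each $B_{e_rj_r}$ is within $t$ of $-1/2$;
- all other entries of these rows are within $t$ of zero.

Its probability is at least $t^{\Delta(m+1)}\ge\Delta^{4m}E^{-1/2}$. By independence, it occurs on some path with probability at least $1-\exp(-\sqrt E)$.

Let $y$ be the indicator vector of that path. Then $\|B^{\mathsf T}y\|\le t\Delta\sqrt{m+1}$. The group $G$ containing $e_0$ omits some row of the path. If $e_r$ is the first omitted row, then $|(B^{\mathsf T}y_G)_{j_r}|\ge1/4$. Now apply (15).

*(b)* Place the agents on a complete $q$-ary tree of depth $h\ge1$. Each agent has $q$ variables and one equation. The equation involves the agent's own variables, with coefficients uniform on $[\frac1{8q},\frac1{4q}]$. The equation of a $j$-th child also involves the $j$-th variable of its parent, with a coefficient uniform on $[\frac12,1]$. The constraint graph is the tree itself, so (2) holds with $\alpha=\rho=q$ and $c_0=3$.

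Set $y=1$ at the root, and choose $y$ at each child so that $B^{\mathsf T}y$ vanishes in the column shared with its parent. From parent to child, $|y|$ is multiplied by a factor in $[\frac1{8q},\frac1{2q}]$. Only the columns of the leaves contribute to $B^{\mathsf T}y$, so

$$\|B^{\mathsf T}y\|^2\le q^{h+1}(4q)^{-2}(2q)^{-2h}\le(4q)^{-h}\le1/K.$$

The claim is trivial if $m\ge K$. Otherwise, let $G$ be the group of the root, and take a row outside $G$ of least depth $r$. Then $q^{r-1}\le m$. In the column that this row shares with its parent, $B^{\mathsf T}y_G$ has magnitude at least $(8q)^{-r}$. Since $8q\le q^4$, this is at least $1/(8qm^4)$. Apply (15) again.

*(c)* Use the same construction with $q=1$ and $J_k=\frac12\|w_k\|^2$. Let $b$ be $\pm1$ at the root and zero elsewhere. The matrix $B$ is square and invertible, and the entries of the unique feasible point at least double in magnitude along the path. Hence

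$$|w_K^\star|\ge\frac{\sqrt3}2\|w^\star\|>\frac M2.$$

The sign of $w_K^\star$ depends on the sign of $b$, about which the last agent has no information before round $K-1$. ■

## V. Conclusion

Small sub-networks do not by themselves make the rate of dual coupled diffusion independent of the network size. When surplus exceeds growth and the coefficients are independent with bounded densities, the obstruction is confined to rare clusters of logarithmic size. Merging these clusters gives an equivalent constraint with bounded condition number.

The constants in the proofs are large and have not been optimized. The analysis does not cover dependent or fixed coefficients, such as those of flow conservation or repeated dynamics, or the discrete distribution simulated in [1].
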